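\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\title{Thermodynamic homogeneity as an exact selection rule\\
in $n$-component mean-field spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hierarchical mean-field equations of a spin glass have many solutions,
and the replica method chooses among them by testing stability. We prove
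that one such test is exact for Gaussian mean-field models with bounded
$n$-component spins not confined to a hyperplane. The interaction need not
be convex. A solution, with finitely or infinitely many levels, gives the
true free energy of the configurations having its single-spin distribution
if and only if no inserted self-consistent level raises its free energy to
first order. We call such solutions homogeneous. The equilibrium free energy
is the lowest free energy of a homogeneous solution. At a fixed single-spin
distribution, greedy insertion of levels combined with damped iteration
converges to the exact value. The proofs build on the Hopf formula of
Boursier, Chen, Ho, Issa, and Mourrat.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A mean-field spin glass is traditionally solved in two steps. One finds a
solution of the stationarity equations and then decides whether it is
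physical. The solution of Sherrington and Kirkpatrick (SK)~\cite{SK} fails
the second step below the de Almeida-Thouless (AT) line~\cite{AT}, where it
must be replaced by the hierarchical solution of Parisi~\cite{Parisi}.
Jani\v{s}~\cite{Janis} and Jani\v{s} and Zdeborov\'a~\cite{JZ} gave the
second step a thermodynamic form, the latter in the setting of general
$n$-component spins. A solution is accepted as thermodynamically homogeneous
when another replication of the phase space no longer changes its free
energy. Otherwise a level is added to the hierarchy and the test is
repeated. They expected this construction to converge, and they left open
whether there are homogeneous states other than the one it produces. Behind
this lies a basic question about the replica method: why should a solution
that passes a stability test have the true free energy?

For one-component spins the answer is convexity. The free energy is the
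extremum of the Parisi functional~\cite{Guerra,Tal06}, which is convex, up
to the sign convention, in the overlap distribution~\cite{AC}. First-order
conditions are therefore sufficient. The resulting
criterion~\cite{JT,WKChen}, preceded in the replica-symmetric case by that
of Talagrand~\cite{TalBook}, underlies most rigorous work on phase diagrams.
A convex structure is also known for several species of scalar
spins~\cite{CIM,BCHIM}.

For $n$-component spins the order parameter is an increasing path of
matrices~\cite{PanVec}. Overlap distributions carried by such paths do not
form a convex set, and the convexity of Ref.~\cite{AC} has been extended
only along a fixed curve of matrices~\cite{HBChen}. If the interaction is
not convex, the Parisi formula itself fails. Chen and Mourrat~\cite{CM} and
Ho~\cite{Ho} showed that the free energy is still the value of some solution
of the mean-field equations, without saying which. Chen and Mourrat doubted
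that the customary inspection of the Hessian could decide this in general.
Recently Boursier, Chen, Ho, Issa, and Mourrat~\cite{BCHIM} identified the
free energy. It is a minimum over single-spin distributions of a Hopf
formula, and they also gave an abstract dual formula. The Hopf formula asks
for the global maximum of a generally non-concave functional over all matrix
paths. It does not say how to recognize that a given solution is the right
one.

Our aim is to show that homogeneity does exactly this. The test involves a
single additional matrix, placed in a jump of the solution or above its last
level. It is necessary and sufficient for the solution to be exact at its
own single-spin distribution (Theorem~\ref{thm:main}). Equilibrium is then
given by the homogeneous solution of lowest free energy
(Theorem~\ref{thm:select}). At a fixed single-spin distribution, a precise
version of the hierarchical construction converges to the exact free energy
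(Theorem~\ref{thm:construct}). Throughout, the spins are bounded and not
confined to a hyperplane.

We follow a solution along Guerra's interpolation~\cite{Guerra}, as
Talagrand did in his proof of the Parisi formula~\cite{Tal06}. His
two-replica estimates are replaced by two arguments. A distant solution
cannot take over, since the free energy has no kinks. This kind of
differentiability is known~\cite{PanDiff,CM,ChenIssa}. A nearby solution
cannot take over either, since the response of the overlaps to the fields
lies between zero and the replicon operator. The lower bound on the response
is the convexity theorem of Ref.~\cite{BCHIM}. The upper bound is proved
here.

Section~\ref{sec:models} defines the models and states the criterion. The
single-site problem is analyzed in Sec.~\ref{sec:site}, and the results of
Ref.~\cite{BCHIM} are recalled and supplemented in Sec.~\ref{sec:type}. We
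prove necessity of the criterion in Sec.~\ref{sec:insert} and sufficiency in
Sec.~\ref{sec:exact}. Section~\ref{sec:equil} treats equilibrium and the
hierarchical construction. We interpret the test in
Sec.~\ref{sec:interpret} and conclude in Sec.~\ref{sec:concl}.

\section{Vector spin glasses and the homogeneity criterion}
\label{sec:models}

Let $\sB$ be the unit ball of $\mathbb{R}^n$. A measure on $\sB$ is
\emph{nondegenerate} if it is not concentrated on an affine hyperplane. The
spins have a nondegenerate a priori distribution $\mu$, which may include an
external field. The overlap of two configurations is the matrix
$R(\sigma,\tau)=N^{-1}\sum_i\sigma_i\tau_i^{T}$. For each $N$, let $H_N$ be
a centered Gaussian field on $(\mathbb{R}^n)^N$ with
\begin{equation}
\E H_N(\sigma)H_N(\tau)=2N\xi\bigl(R(\sigma,\tau)\bigr),
\end{equation}
where $\xi$ is an everywhere absolutely convergent power series with
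$\xi(0)=0$. The free energy, in units of temperature, is
\begin{equation}\label{eq:FN}
F_N=-\frac1N\E\ln\int
e^{H_N(\sigma)-N\xi(R(\sigma,\sigma))-NU(\eta_\sigma)}\,
d\mu^{\otimes N}(\sigma).
\end{equation}
Here $\eta_\sigma=N^{-1}\sum_i\delta_{\sigma_i}$ and
$U(\nu)=U_0(\int\omega\,d\nu)$, with $\omega:\sB\to\mathbb{R}^d$ continuous
and $U_0\in C^1$. We put
$U'_\nu=\nabla U_0(\int\omega\,d\nu)\cdot\omega$. The choice
$U(\nu)=-\xi(\int\sigma\sigma^Td\nu)$ leaves only $H_N$ in the exponent, and
a ferromagnetic exchange can be included in $U$ as well. The model of
Ref.~\cite{JZ} has $\xi(a)=\beta^2J^2\tr(aa^T)/4$, after rescaling the
spins.

We write $\sS$ for the symmetric $n\times n$ matrices, with
$a\cdot b=\tr ab$ and $|a|^2=a\cdot a$. They are ordered by the positive
semidefinite cone $\sS_+$. From now on $\xi$ is restricted to $\sS$, and
$\theta(a)=a\cdot\nabla\xi(a)-\xi(a)$. We do not assume that $\xi$ is
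convex. However, at points of $\sS_+$ all its derivatives in directions from
$\sS_+$ are nonnegative~\cite[Lemma 2.1]{BCHIM}. Thus, for $0\le a\le a'$
and $b\ge0$,
\begin{equation}\label{eq:mono}
0\le\nabla\xi(a)\le\nabla\xi(a'),\qquad
0\le\nabla^2\xi(a)\,b\le\nabla^2\xi(a')\,b .
\end{equation}

\subsection{Hierarchical equations}

A \emph{path} is a bounded, right-continuous, nondecreasing map
$y:[0,1)\to\sS_+$. Its argument $x$ is the replication parameter. Paths form
a convex cone $\cQ$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer
to $L^2([0,1);\sS)$. Convergence of paths means convergence in $L^1$ under a
uniform bound. By Helly's theorem, bounded sequences have convergent
subsequences. The \emph{gaps} of $y$ are
\begin{equation}
G_x=\{z:y(x-)\le z\le y(x)\}\quad(0\le x<1),\qquad
G_1=\{z:z\ge y(1-)\},
\end{equation}
with $y(0-)=0$. A \emph{level} is an element of a gap. For $0<x<1$ the
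\emph{ends} of $G_x$ are $y(x-)$ and $y(x)$. The only end of $G_1$ is
$y(1-)$.

Let $P$ be a finite nonzero measure on $\sB$. Suppose first that $y$ is a
step path, equal to $y_j$ on $[x_j,x_{j+1})$, where
$0=x_0<\dots<x_{k+1}=1$. With $g$ a standard Gaussian vector, set
\begin{align}
\Phi_{k+1}(z,u)&=\ln\int e^{u\cdot\sigma-\sigma\cdot z\sigma}\,dP(\sigma),
\nonumber\\
\Phi_j(z,u)&=\frac1{x_j}\ln\E\exp\Bigl[x_j\Phi_{j+1}
\bigl(y_j,u+\sqrt{2(y_j-z)}\,g\bigr)\Bigr],\qquad z\le y_j.
\label{eq:recursion}
\end{align}
For $j=0$ this means the plain expectation. Put $\Phi=\Phi_j$ on $G_{x_j}$
and $\psi(y,P)=-\Phi(0,0)$.

The \emph{local field} $X_z$ is a Markov chain along increasing levels,
started at $X_0=0$. For $z\le z'$ in $G_x$, its increment has the centered
Gaussian law with covariance $2(z'-z)$, reweighted by
$\exp\{x[\Phi(z',X_{z'})-\Phi(z,X_z)]\}$. At any $z\in G_1$ we finally draw
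a spin from $e^{X_z\cdot\sigma-\sigma\cdot z\sigma-\Phi(z,X_z)}dP(\sigma)$.
Its averaged distribution $\nu$ does not depend on $z$ and is called the
\emph{spin law} of $(y,P)$. The local magnetization and susceptibility are
$m_z=\nabla\Phi(z,X_z)$ and $\chi_z=\nabla^2\Phi(z,X_z)$, with derivatives
in $u$. They define the overlap and the replicon operator at level $z$,
\begin{equation}
\Gamma(z)=\E\,m_zm_z^T,\qquad L(z)\,b=2\,\E\,\chi_z b\chi_z\quad(b\in\sS).
\end{equation}
Lemma~\ref{lem:basic} extends these quantities to all paths by continuity.

A level is \emph{self-consistent} if
\begin{equation}\label{eq:sc}
z=\nabla\xi(\Gamma(z)).
\end{equation}
The pair $(y,P)$ is self-consistent if every $y(x)$ is. Its overlap path is
then $\pi(x)=\Gamma(y(x))$. A \emph{solution} of the model \eqref{eq:FN} is
a self-consistent pair with $P=e^{-U'_\nu}\mu$, where $\nu$ is its spin law.
Its mean-field free energy is
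\begin{equation}\label{eq:calF}
\cF=\psi(y,P)-\int_0^1\theta(\pi)\,dx+U(\nu)-\int U'_\nu\,d\nu .
\end{equation}
For $U=0$ these are the critical points and values of Ref.~\cite{CM}.

\subsection{The criterion}

For $0<x\le1$ and $z\in G_x$ define
\begin{equation}\label{eq:Sigma}
\Sigma_x(z)=\frac1x\,\E\,\Phi(z,X_z)-z\cdot\Gamma(z)+\xi(\Gamma(z)).
\end{equation}
Suppose a small weight $\epsilon$ is moved from an end $z_0$ of $G_x$ to the
level $z$. We shall see that the trial free energy then changes by
$\epsilon[\Sigma_x(z)-\Sigma_x(z_0)]+o(\epsilon)$. We therefore formalize
the requirement of Ref.~\cite{JZ} as follows.

\begin{definition}
A self-consistent pair is homogeneous if $\Sigma_x(z)\le\Sigma_x(z_0)$ for
every $0<x\le1$, every self-consistent level $z\in G_x$, and every end $z_0$
of $G_x$.
\end{definition}

The condition is void at points $x<1$ where $y$ is continuous. It is
computed from the given pair alone.

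To describe what a pair should be compared with, drop $U$ in
Eq.~\eqref{eq:FN}. Replace $\mu^{\otimes N}$ by the uniform probability on
the configurations with a prescribed empirical distribution $\eta_N$. If
$\eta_N\to\nu$, the resulting free energy has a limit $f_\nu$~\cite{BCHIM}.
We write $D(\nu|P)=\int\ln(d\nu/dP)\,d\nu$ for the relative entropy.

\begin{theorem}\label{thm:main}
Let $(y,P)$ be self-consistent, with $P$ nondegenerate, overlap path $\pi$,
and spin law $\nu$. Then
\begin{equation}\label{eq:main}
\psi(y,P)-D(\nu|P)-\int_0^1\theta(\pi)\,dx\;\le\;f_\nu ,
\end{equation}
and equality holds if and only if $(y,P)$ is homogeneous.
\end{theorem}

\begin{theorem}\label{thm:select}
The model \eqref{eq:FN} has a homogeneous solution, and
\[
\lim_{N\to\infty}F_N=\min\{\cF(y,P):(y,P)\text{ is a homogeneous solution}\}.
\]
\end{theorem}

\section{Single-site theory}\label{sec:site}

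\subsection{Magnetizations and susceptibilities}

Multiplying $P$ by a constant only shifts $\Phi$ and $\psi$, so we normalize
it here. We use the Wasserstein distance $W_1$ for measures on $\sB$.

\begin{lemma}\label{lem:basic}
Restrict paths and levels by $y,z\le RI$, and let $P$ be a probability
measure.

(a) On step paths, the law of $X_z$ and the function $\Phi(z,\cdot)$ with
all its derivatives (locally uniformly) are uniformly continuous in
$(y,z,P)$. So are $\psi$, $\Gamma$, $L$, $\E\Phi(z,X_z)$, and the density
$r=d\nu/dP$ in the supremum norm. All of them extend continuously to general
paths. The function $\ln r$ is bounded and Lipschitz on $\sB$, uniformly in
$(y,P)$.

(b) We have $\tr\Gamma\le1$. The operator $L$ is symmetric, preserves
$\sS_+$, and satisfies $c\lambda^2\le L\le2$. Here $\lambda$ is the smallest
eigenvalue of the covariance of $P$, and $c=c(R,n)>0$. Along any segment in
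$G_x$,
\begin{equation}\label{eq:dGamma}
d\Gamma=L\,dz,\qquad d\,\E\Phi(z,X_z)=x\,\Gamma\cdot dz .
\end{equation}

(c) Let $z\le z'$ be levels and $\gamma=\Gamma(z')-\Gamma(z)$. Then
$\gamma\ge0$ and $\gamma=L(z)(z'-z)+o(|z'-z|)$. For $A\ge0$ with $|A|=1$,
\begin{equation}\label{eq:Lmono}
L(z')A\ge L(z)A-4\sqrt{(A\cdot\gamma)\tr\gamma}\;I .
\end{equation}
The last term can be omitted if $z,z'\in G_0$.

(d) For bounded $v$, let primes refer to the measure $e^vP$. The map
$v\mapsto\psi(y,e^vP)$ is concave with gradient $-\nu'$, and
\begin{equation}\label{eq:tilt}
|\Gamma'(z)-\Gamma(z)|^2\le C\Var_Pv,\qquad
\Var_Pv\le C\int v\,d(\nu'-\nu),
\end{equation}
where $C$ depends only on $R$, $n$, and a bound on $|v|$.
\end{lemma}

\begin{proof}
It suffices to work with step paths and to obtain bounds independent of the
number of steps. To pass to a gap $G_x$ of a general path, include $x$ among
the break points of the approximations.

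The Ruelle cascade representation~\cite[Theorem 2.9]{PanBook} writes
$\Phi(z,u)$ as the expected logarithm of the Laplace transform of a random
measure on $\sB$. Its $u$-derivatives are averaged cumulants. They are
bounded by constants depending only on their order and on $n$, and
$|m_z|\le1$, $0\le\chi_z\le I$. In $G_x$ we have
\begin{equation}\label{eq:pde}
\partial_z\Phi=-\nabla^2\Phi-x\nabla\Phi\nabla\Phi^T .
\end{equation}
Along $z+sa$ with $a\ge0$, the local field solves
$dX=2x\,am\,ds+\sqrt{2a}\,dB$ with a Brownian motion $B$. Hence $X_z$ is a
Gaussian vector plus a bounded drift, and has uniform Gaussian tails.
It\^o's formula gives
\begin{equation}\label{eq:ito}
dm=\chi\sqrt{2a}\,dB,\qquad
d\chi=-2x\,\chi a\chi\,ds+dM,\qquad
d\Phi=x\,m\cdot am\,ds+dM',
\end{equation}
with martingales $M,M'$.

We also use the following rule, obtained by differentiating
Eq.~\eqref{eq:recursion}. Add $\epsilon F$ to $\Phi$ at a level $z'$ and run
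the recursion downward. The first $\epsilon$-derivative at a level
$z\le z'$ is the martingale $\E[F(X_{z'})|X_z]$. The second is the
conditional expectation of the sum of its later squared increments, each
multiplied by its parameter $x_j\in[0,1]$. The same holds for
$P\mapsto e^{\epsilon v}P$, with the drawing of the spin as a last step of
parameter one.

(a) Let $a_+$ be the positive part of $a\in\sS$. It is the projection on
$\sS_+$, so it is Lipschitz in $a$. Thus $(y-z)_+$ and $y-(y-z)_+$, the parts
of the path above and below $z$, are Lipschitz functions of $(y,z)$ in
$L^1$. Guerra's interpolation estimate~\cite{Guerra,CM} says that $\psi$ is
Lipschitz in $L^1$. It also says that the recursion with a terminal function
having bounded first and second derivatives is Lipschitz in the path, in
$L^1$, and in the terminal level. Now
\[
\Phi(z,u)=-\psi\bigl((y-z)_+,\,e^{u\cdot\sigma-\sigma\cdot z\sigma}P\bigr).
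\]
Changing $P$ to $P'$ changes $\Phi_{k+1}$ by at most $Ce^{3|u|}W_1(P,P')$,
and this propagates by the first-derivative rule and the tail bound. So
$\Phi$ is uniformly continuous in $(y,z,P)$. Its derivatives are too, since
the higher ones are bounded.

For a smooth compactly supported $F$, the number $\E F(X_z)$ is the
$\epsilon$-derivative of the recursion started from
$\Phi(z,\cdot)+\epsilon F$. The second derivative is at most $\sup F^2$.
Thus $\E F(X_z)$ is a uniform limit of uniformly continuous difference
quotients. The rest follows from the tail bound,
$|\Phi(z,u)|\le|u|+C$, and the formula
$r(\sigma)=\E\,e^{X_z\cdot\sigma-\sigma\cdot z\sigma-\Phi(z,X_z)}$ at
$z=RI$.

(b) Equation \eqref{eq:ito} gives Eq.~\eqref{eq:dGamma} in positive
directions. These span all directions in the relative interior of $G_x$, and
continuity extends the formula to every segment. Next,
$b\cdot Lb=2\E|\chi^{1/2}b\chi^{1/2}|^2$, so $L\le2$. By
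Eq.~\eqref{eq:ito}, $\chi_z\ge\E[\chi_{RI}|X_z]$. The final law of the spin
has density at least $e^{-2|X_{RI}|-R}$ with respect to $P$, so
$\chi_{RI}\ge\lambda e^{-2|X_{RI}|-R}I$. The lower bound on $L$ follows.

(c) Integrate $d\Gamma=L\,dz$ along an increasing polygonal line of levels
from $z$ to $z'$. Its length is at most $\tr(z'-z)$, so (a) and (b) give the
first two claims. By Eq.~\eqref{eq:ito}, $\E[\chi_{z'}|X_z]=\chi_z-K$ with
$K\ge0$ and $\E K\le\gamma$. In $G_0$ we have $K=0$. Jensen's inequality
gives
\[
L(z')A\ge2\E(\chi_z-K)A(\chi_z-K)\ge L(z)A-2\E(KA\chi_z+\chi_zAK).
\]
The operator norm of $KA\chi_z$ is at most $\sqrt{(A\cdot K)\tr K}$, and
Cauchy-Schwarz gives Eq.~\eqref{eq:Lmono}.

(d) Let dots denote derivatives along $e^{\epsilon v}P$. The rule above
gives $\dot\psi=-\E v(\sigma)$ and
$-\ddot\psi\ge\E\Var(v(\sigma)|X_{RI})\ge C^{-1}\Var_Pv$. This proves
concavity and the second inequality. Joint convexity of $\Phi$ in
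$(\epsilon,u)$ and $\chi\le I$ give
$|\nabla\dot\Phi|^2\le\ddot\Phi\le\E[v(\sigma)^2|X_z]$. The logarithmic
derivative of the law of the chain is a sum of increments of
$\E[v(\sigma)|X_z]$ with coefficients in $[0,1]$. Its second moment is
therefore at most $\E v(\sigma)^2$. Hence
$|\dot\Gamma|\le3(\E v(\sigma)^2)^{1/2}$. Center $v$ under $P$, use the
bound on $r$, and integrate over $\epsilon$.
\end{proof}

\subsection{Curvature of the single-site free energy}

The second derivative of $\psi$ couples all levels of the hierarchy. The
next lemma shows that everything except the replicon term has one sign.

\begin{lemma}\label{lem:curv}
Let $y+sb$ be step paths with fixed break points and positive definite
increments, and let $v$ be bounded. The function
$s\mapsto\psi(y+sb,e^{sv}P)$ satisfies, at $s=0$,
\begin{equation}\label{eq:curv}
\dot\psi=\int_0^1\Gamma(y(x))\cdot b(x)\,dx-\int v\,d\nu,\qquad
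\ddot\psi\le\int_0^1b(x)\cdot L(y(x))\,b(x)\,dx .
\end{equation}
\end{lemma}

\begin{proof}
The functions $\Phi_j$ now depend on $s$ and are smooth up to the boundary
of $\{z\le y_j+sb_j\}$. Dots denote $s$-derivatives at fixed $z$. They are
defined on the boundary by continuity from $z-\epsilon I$. We differentiate
the matching condition $\Phi_j=\Phi_{j+1}$ at $z=y_j+sb_j$. Abbreviate
$b=b_j$, $w=x_{j+1}-x_j$, $m=\nabla\Phi$, $\chi=\nabla^2\Phi$, and
\[
\mathcal{A}_x=b\cdot\chi+x\,m\cdot bm,\qquad
\mathcal{D}_x=b\cdot\nabla^2+2x\,(bm)\cdot\nabla .
\]
By Eq.~\eqref{eq:pde}, the first and second total derivatives of $\Phi_i$
along this boundary are $\dot\Phi_i-\mathcal{A}_{x_i}$ and
$\ddot\Phi_i-2\mathcal{D}_{x_i}\dot\Phi_i+\mathcal{D}_{x_i}\mathcal{A}_{x_i}$.
They agree for $i=j$ and $i=j+1$. Therefore
\begin{align*}
\dot\Phi_j&=\dot\Phi_{j+1}-w\,m\cdot bm,\\
\ddot\Phi_j&=\ddot\Phi_{j+1}-4w\,(bm)\cdot\nabla\dot\Phi_{j+1}
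-w\mathcal{D}_{x_j}(m\cdot bm)+2w\,(bm)\cdot\nabla\mathcal{A}_{x_{j+1}}\\
&=\ddot\Phi_{j+1}-4w\,(bm)\cdot\nabla\dot\Phi_{j+1}
+4w^2(bm)\cdot\chi bm-2w\tr(b\chi b\chi).
\end{align*}
The third derivatives of $\Phi$ have canceled. For $e\in\mathbb{R}^n$ let
$Q_j(e)=\ddot\Phi_j+2e\cdot\nabla\dot\Phi_j+e\cdot\chi e$. This is the
second derivative of $\Phi_j$ in the direction $(1,e)$ of the variables
$(s,u)$. At $z=y_j$ the two identities combine into
\begin{equation}\label{eq:shift}
Q_j(e)=Q_{j+1}(e-2w\,bm)-2w\tr(b\chi b\chi).
\end{equation}

We pass from $z=y_j$ down to $z=y_{j-1}$, where $y_{-1}=0$, by the operation
$x_j^{-1}\ln\E\exp(x_j\,\cdot)$ with a Gaussian shift independent of $s$. It
replaces $\dot\Phi_j$ by its conditional expectation along the chain. It
replaces $Q_j(e)$ by its conditional expectation plus $x_j$ times a
variance. At the top, $Q_{k+1}(e)$ is the variance of
$v(\sigma)+e\cdot\sigma$, and so is nonnegative for every $e$. Downward
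induction on $\inf_eQ_j(e)$ with Eq.~\eqref{eq:shift} proves the bound on
$\ddot\psi$. The recursion for $\dot\Phi_j$ gives $\dot\psi$.
\end{proof}

By continuity, the formula for $\dot\psi$ holds along every segment in
$\cQ$.

\section{Free energy at a prescribed spin distribution}\label{sec:type}

\subsection{Hopf formula}

For a probability measure $\nu$ on $\sB$ put
\begin{equation}\label{eq:phi}
\varphi_\nu(y)=\sup_{h\ \mathrm{bounded}}
\Bigl\{\psi(y,e^h\nu)+\int h\,d\nu\Bigr\},\qquad
\varphi_\nu^*(p)=\sup_{y\in\cQ}\{\langle y,p\rangle-\varphi_\nu(y)\}.
\end{equation}
We enrich the model defining $f_\nu$ as follows. Multiply $H_N$ by
$\sqrt t$, add at each site an independent Gaussian field indexed by a
Ruelle cascade with covariance path $2q$, and subtract half the total
variance in the exponent. We use the following result
of Ref.~\cite[Theorems 1.1 and 2.4]{BCHIM}.

\emph{For every $\nu$, the function $\varphi_\nu$ is convex on $\cQ$. For
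$t\ge0$, $q\in\cQ$, and $\eta_N\to\nu$, the enriched free energy converges
to}
\begin{equation}\label{eq:hopf}
f_\nu(t,q)=\sup_{p\in\cQ}\cH_{t,q}(p),\qquad
\cH_{t,q}(p)=\langle q,p\rangle+t\int_0^1\xi(p)\,dx-\varphi_\nu^*(p).
\end{equation}
In particular $f_\nu=f_\nu(1,0)$.

\subsection{Response of the overlaps}

\begin{lemma}\label{lem:mult}
For each $(y,\nu)$ there is exactly one probability measure
$P[y,\nu]=e^h\nu$, with $h$ bounded, whose spin law is $\nu$. It attains the
first supremum in Eq.~\eqref{eq:phi}. The function $h=-\ln r$ depends
continuously on $(y,\nu)$ in the supremum norm. The path
$p[y](x)=\Gamma(y(x))$, computed with $P[y,\nu]$, is the gradient of
$\varphi_\nu$ along segments in $\cQ$.
\end{lemma}

\begin{proof}
Send $h$ to $-\ln r$, computed with the normalized measure proportional to
$e^h\nu$. By Lemma~\ref{lem:basic}(a) this maps a compact convex set of
bounded Lipschitz functions continuously into itself. Schauder's theorem
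gives a fixed point. Its spin law is proportional to $\nu$, hence equal to
$\nu$, and so $\int e^hd\nu=1$. Lemma~\ref{lem:basic}(d) gives optimality
and uniqueness. Compactness and uniqueness give continuity. Finally,
$\varphi_\nu(y')-\varphi_\nu(y)$ lies between the values of
$\psi(y',P)-\psi(y,P)$ at $P=P[y,\nu]$ and at $P=P[y',\nu]$. The formula for
$\dot\psi$ then identifies the gradient.
\end{proof}

Until Sec.~\ref{sec:equil} we fix $\nu$, omit it from $\varphi_\nu$, and
always pair a path $y$ with $P[y,\nu]$. Convexity gives
$\varphi^*(p[y])=\langle y,p[y]\rangle-\varphi(y)$. Thus the trial free
energy
\begin{equation}\label{eq:K}
\cK(y)=\cH_{1,0}(p[y])=\varphi(y)-\langle y,p[y]\rangle+\int_0^1\xi(p[y])\,dx
\end{equation}
is continuous and at most $f_\nu$. For a self-consistent path, $\cK(y)$ is
the left-hand side of Eq.~\eqref{eq:main}. This proves the inequality in
Theorem~\ref{thm:main}.

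For two paths $y,y'$ we use the notation
\begin{equation}\label{eq:segment}
b=y'-y,\quad y^s=y+sb,\quad p^s=p[y^s],\quad\delta=p^1-p^0,\quad
\cB=\int_0^1\langle b,p^1-p^s\rangle\,ds .
\end{equation}
We write $L^s(x)$ for the replicon operator of $y^s$ at the level $y^s(x)$.
Note that $\cB=\varphi^*(p^1)-\varphi^*(p^0)-\langle y,\delta\rangle$.

\begin{lemma}\label{lem:response}
For $\kappa>0$ and bounded measurable $e,e':[0,1)\to\sS$,
\begin{equation}\label{eq:W}
\cB+\kappa\langle b,\delta\rangle\ge\int_0^1W(x)\,dx,\qquad
W=2e\cdot\delta+\int_0^1\Bigl[2e'\cdot(p^1-p^s)
-\frac{(e+se')\cdot L^s(e+se')}{\kappa+s}\Bigr]ds .
\end{equation}
Moreover,
\begin{equation}\label{eq:coco}
\|\delta\|^2\le2\langle b,\delta\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Work first in the open finite-dimensional cone of step paths with fixed
break points and positive definite increments. Apply Lemma~\ref{lem:curv} to
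$\psi(y,e^h\nu)+\int h\,d\nu$, interpolating linearly between two paths and
between their optimal functions $h$. The derivative in $h$ vanishes at both
endpoints. Together with convexity this gives
\[
0\le\langle b,\delta\rangle\le\int_0^1\langle b,\tilde L^sb\rangle\,ds
\le2\|b\|^2,
\]
where $\tilde L^s$ is computed with the interpolated $h$. Hence the gradient
$p[\cdot]$ is Lipschitz. Its derivative $T$ exists almost everywhere and is
symmetric. Letting $y'\to y$ shows that
\begin{equation}\label{eq:sandwich}
0\le T\le L,
\end{equation}
where $L$ acts at each $x$ as $L(y(x))$. For any step function $c$ with the
same break points,
\[
\langle b,Tb\rangle\ge2\langle c,Tb\rangle-\langle c,Tc\rangle
\ge2\langle c,Tb\rangle-\langle c,Lc\rangle .
\]
On almost every segment, $\partial_sp^s=Tb$ for almost every $s$. Take
$c=(e+se')/(\kappa+s)$, multiply by $\kappa+s$, and integrate by parts in
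$s$. This gives Eq.~\eqref{eq:W} for step functions on almost every segment.
Approximate general $y,y',e,e'$ boundedly and almost everywhere. Both sides
converge by Lemmas~\ref{lem:basic}(a) and~\ref{lem:mult}. For
Eq.~\eqref{eq:coco} take $e=\kappa\delta/2$ and $e'=0$, use $L\le2$, and let
$\kappa\to\infty$.
\end{proof}

\subsection{Maximizers and absence of kinks}

\begin{lemma}\label{lem:max}
The supremum in Eq.~\eqref{eq:hopf} is attained at a path satisfying
$p=p[q+t\nabla\xi(p)]$.
\end{lemma}

\begin{proof}
Test $\varphi^*$ with large multiples of $I\,1_{[s,1)}$. Since
$\tr\Gamma\le1$, finiteness of $\varphi^*(p)$ forces $\tr p\le1$. As
$\varphi^*$ is lower semicontinuous, the maximizers form a nonempty compact
set. Choose one, $p$, with the largest value of $\int_0^1x\tr p(x)\,dx$. Put
$\bar y=q+t\nabla\xi(p)$, which is a path by Eq.~\eqref{eq:mono}, and
$\bar p=p[\bar y]$.

Varying $p$ toward $\bar p$ and using convexity of $\varphi^*$ gives
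\[
\langle\bar y,p\rangle-\varphi^*(p)\ge
\langle\bar y,\bar p\rangle-\varphi^*(\bar p)=\varphi(\bar y).
\]
So $\bar y$ attains the supremum defining $\varphi^*(p)$. It follows that
$\langle w,\bar p-p\rangle\ge0$ for all $w\in\cQ$, with equality for
$w=\bar y$. In particular $\varphi^*(\bar p)=\varphi^*(p)$. The choice
$w=q+t\int_0^1\nabla\xi(p+s(\bar p-p))\,ds$ shows that $\bar p$ is also a
maximizer. The choices $w=a1_{[s,1)}$ with $a\ge0$ show that
$\int_s^1(\bar p-p)\,dx\ge0$ for all $s$. By the choice of $p$, the integral
of the trace of this matrix over $s$ is at most zero. Hence $\bar p=p$.
\end{proof}

The next lemma is an instance of the differentiability argument of
Refs.~\cite{PanDiff,CM,ChenIssa}.

\begin{lemma}\label{lem:kink}
The function $f_\nu(t,q)$ is continuously differentiable along the interior
of any segment in $[0,\infty)\times\cQ$.
\end{lemma}

\begin{proof}
Parametrize the segment by $s\in[0,1]$ and first take step paths. The random
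part of the exponent can be written as $\sqrt{1-s}\,Z_0+\sqrt s\,Z_1$, where
the Gaussian fields $Z_0,Z_1$ are independent given the cascade. At a fixed
empirical distribution the subtracted variance does not depend on the
configuration, and it is affine in $s$. With exponent $a_0Z_0+a_1Z_1$, the
expected logarithm of the partition function per site is convex in
$(a_0,a_1)$. Gaussian integration by parts bounds its gradient on $[0,1]^2$,
uniformly in $N$ and in the number of steps. The second $s$-derivative of
the free energy is therefore at most $C[s(1-s)]^{-3/2}$. This local
semiconcavity passes to general paths and to the limit. The limit is also
convex by Eq.~\eqref{eq:hopf}, and so it is $C^1$.
\end{proof}

\section{Insertion of a level}\label{sec:insert}

In this section and the next, $\nu$ is nondegenerate and $y$ is
self-consistent with overlap path $\pi=p[y]$. The symbols $\Gamma$, $L$,
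$G_x$, and $\Sigma_x$ refer to $y$. By Lemma~\ref{lem:basic}(b), $L$ is
uniformly positive definite on bounded sets of levels. Put
\[
\cE(a,\gamma)=\xi(a+\gamma)-\xi(a)-\nabla\xi(a)\cdot\gamma,\qquad
\cH_t=\cH_{t,(1-t)y}.
\]
Since $y=\nabla\xi(\pi)$, any other path $y'$ satisfies, in the notation
\eqref{eq:segment},
\begin{equation}\label{eq:gain}
\cH_t(\pi+\delta)-\cH_t(\pi)=t\int_0^1\cE(\pi,\delta)\,dx-\cB .
\end{equation}

By Eq.~\eqref{eq:dGamma},
\begin{equation}\label{eq:dSigma}
d\Sigma_x=[\nabla\xi(\Gamma(z))-z]\cdot L(z)\,dz .
\end{equation}
Let $z_0$ be an end of $G_x$ and $z_1\in G_x$. Set $a=z_1-z_0$ and
$\gamma=\Gamma(z_1)-\Gamma(z_0)$. The end $z_0$ is self-consistent, so
integration of Eq.~\eqref{eq:dSigma} gives
\begin{equation}\label{eq:Sdiff}
\Sigma_x(z_1)-\Sigma_x(z_0)=\cE(\Gamma(z_0),\gamma)-\ell,\qquad
\ell=\int_0^1s\,a\cdot L(z_0+sa)\,a\,ds .
\end{equation}

We shall twice use the following limits. Suppose that $y'\to y$ and that
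points $x'$ are chosen with $y(x')\to z_0$ and $y'(x')\to z_1$. By
continuity, $p^s(x')\to\Gamma(z_0+sa)$ and $L^s(x')\to L(z_0+sa)$. With
$e=\kappa b$ and $e'=b$ in Eq.~\eqref{eq:W}, and using $d\Gamma=L\,dz$, we
get at these points
\begin{equation}\label{eq:local}
\delta\to\gamma,\qquad\int_0^1b\cdot(p^1-p^s)\,ds\to\ell,\qquad
W\to\ell+\kappa\,a\cdot\gamma .
\end{equation}

\subsection{Necessity of homogeneity}

\begin{lemma}\label{lem:insert}
Let $0<x\le1$, let $z_0$ be an end of $G_x$, and let $z_1\in G_x$. Obtain
$y'$ by setting $y$ equal to $z_1$ on $[x-\epsilon,x)$ if $z_0=y(x-)$, and
on $[x,x+\epsilon)$ otherwise. Then
\[
\cK(y')-\cK(y)=\epsilon[\Sigma_x(z_1)-\Sigma_x(z_0)]+o(\epsilon).
\]
\end{lemma}

\begin{proof}
Call the modified interval $V$. The function $b$ vanishes outside $V$, and
the limits \eqref{eq:local} hold uniformly in $V$. Thus
$\cB=\epsilon\ell+o(\epsilon)$ and
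$\langle b,\delta\rangle=\epsilon\,a\cdot\gamma+o(\epsilon)$. Apply
Lemma~\ref{lem:response} with $\kappa=1$. Take $e=e'=b$ in $V$, and
$e=\delta/2$, $e'=0$ outside $V$. The contribution of $V$ cancels the
left-hand side up to $o(\epsilon)$. Outside $V$ we have $W\ge|\delta|^2/2$.
Hence $\int_{V^c}|\delta|^2dx=o(\epsilon)$, and
$\int\cE(\pi,\delta)\,dx=\epsilon\,\cE(\Gamma(z_0),\gamma)+o(\epsilon)$.
Now use Eq.~\eqref{eq:gain} at $t=1$ and Eq.~\eqref{eq:Sdiff}.
\end{proof}

Since $\cK\le f_\nu$, equality in Eq.~\eqref{eq:main} implies homogeneity.

\subsection{Consequences of homogeneity}

\begin{lemma}\label{lem:all}
If $y$ is homogeneous, then $\Sigma_x(z)\le\Sigma_x(z_0)$ for $0<x\le1$,
each end $z_0$, and all $z\in G_x$.
\end{lemma}

\begin{proof}
The map $\nabla\xi\circ\Gamma$ is monotone and fixes the ends, so it
preserves $G_x$. For $x=1$ it also preserves the compact set
$G_1\cap\{z\le RI\}$ for all large $R$, and we use that set instead. At a
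maximizer $z$ of $\Sigma_x$, the direction $a=\nabla\xi(\Gamma(z))-z$ is
admissible. Equation \eqref{eq:dSigma} gives $a\cdot L(z)a\le0$, so $a=0$.
The maximizer is thus self-consistent.
\end{proof}

The definition of homogeneity says nothing about the continuous parts of
$y$. They turn out to be stable as well, because an instability would
propagate up the hierarchy until it met a gap. Put
$\Xi(z)=\nabla^2\xi(\Gamma(z))$.

\begin{lemma}\label{lem:AT}
If $y$ is homogeneous, then the generalized AT condition
\begin{equation}\label{eq:AT}
\Xi(y(x))\le L(y(x))^{-1}
\end{equation}
holds for all $x$, as an inequality of quadratic forms on $\sS$.
\end{lemma}

\begin{proof}
We use the Perron-Frobenius theorem for cones~\cite[Chap.~1]{BP}. If a
linear map preserves a closed convex pointed cone spanning a
finite-dimensional space, then its spectral radius is an eigenvalue, with an
eigenvector in the cone. The map $\Xi L$ preserves $\sS_+$ and is similar to
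$L^{1/2}\Xi L^{1/2}$. Its spectral radius is therefore
\begin{equation}\label{eq:rayleigh}
\rho(z)=\max_{A\ne0}\frac{LA\cdot\Xi LA}{A\cdot LA}.
\end{equation}
Let $\mathcal{C}$ be the closure of the range of $y$. It is a compact,
totally ordered set of self-consistent levels. We must show that $\rho\le1$
on $\mathcal{C}$.

Suppose not. For small $\alpha>0$, a maximizer $z$ of
$\rho(z)+\alpha\tr z$ on $\mathcal{C}$ has $\rho=\rho(z)>1$. Choose $A\ge0$
with $|A|=1$ and $\Xi LA=\rho A$ at $z$. Let $z'\in\mathcal{C}$ lie above
$z$, and put $a=z'-z$ and $\gamma=\Gamma(z')-\Gamma(z)$. Equations
\eqref{eq:Lmono} and~\eqref{eq:mono} give
$\Xi(z')L(z')A\ge\rho A-C\sqrt{(A\cdot\gamma)\tr\gamma}\,I$. Pair this with
$L(z')A\ge0$ and use Eq.~\eqref{eq:rayleigh}. We obtain
\begin{equation}\label{eq:rhomono}
\rho(z')\ge\rho-C'\sqrt{(A\cdot\gamma)\tr\gamma}.
\end{equation}

Assume first that such points $z'\ne z$ accumulate at $z$. Then
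$\gamma=La+o(|a|)$, and self-consistency gives $a=\Xi\gamma+o(|a|)$. Hence
\[
A\cdot\gamma=LA\cdot\Xi\gamma+o(|a|)=\rho\,A\cdot\gamma+o(|a|).
\]
Since $\rho>1$, we get $A\cdot\gamma=o(|a|)$. By Eq.~\eqref{eq:rhomono},
$\rho(z')\ge\rho-o(|a|)$. As $\tr a\ge|a|$, this contradicts the choice of
$z$.

Otherwise $z$ is the lower end of a gap $G_x$ with $0<x\le1$ that is not a
single point. We claim that $\Xi L$ has an eigenvector $A'\ge0$ with
eigenvalue $\rho$ that points into $G_x$. If $x=1$, take $A'=A$. If $x<1$,
let $z'$ be the upper end. Then $A\cdot\gamma>0$, since otherwise
Eq.~\eqref{eq:rhomono} would contradict the choice of $z$. By
Eq.~\eqref{eq:mono}, $a\ge\Xi\gamma$, and so
$LA\cdot a\ge\rho\,A\cdot\gamma>0$. Consider the cone of positive
semidefinite matrices whose range lies in that of $a$. These are the
directions pointing into $G_x$ from $z$. The cone is preserved by $\Xi L$,
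because $\nabla\xi\circ\Gamma$ preserves $G_x$ and fixes $z$. Since
$LA\cdot(\Xi L)^ka=\rho^kLA\cdot a$, the spectral radius on its span is
$\rho$. The Perron-Frobenius theorem provides $A'$.

Now Eq.~\eqref{eq:Sdiff} gives
\[
\Sigma_x(z+sA')-\Sigma_x(z)=\tfrac12s^2(\rho-1)\,A'\cdot LA'+o(s^2),
\]
which is positive for small $s>0$. This contradicts Lemma~\ref{lem:all}.
\end{proof}

\section{Exactness of homogeneous solutions}\label{sec:exact}

We now complete the proof of Theorem~\ref{thm:main}. Let $y$ be homogeneous.
We switch on the interaction while switching off the mean field, and
consider
\[
\Delta(t)=f_\nu(t,(1-t)y)-\cH_t(\pi),\qquad0\le t\le1 .
\]
By Eq.~\eqref{eq:hopf}, $\Delta$ is nonnegative, convex, and Lipschitz. Also
$\Delta(0)=0$, because $\cH_0(p)\le\varphi(y)=\cH_0(\pi)$ for all $p$. The
zero set of $\Delta$ is thus an interval $[0,t_*]$. We must show that
$t_*=1$.

Suppose $t_*<1$. For $t\in(t_*,1)$, Lemma~\ref{lem:max} gives a path $y'$
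such that $p[y']=\pi+\delta$ maximizes $\cH_t$ and
\begin{gather}
b=y'-y=t\,[\nabla\xi(\pi+\delta)-\nabla\xi(\pi)],\label{eq:crit}\\
0<\Delta(t)=t\int_0^1\cE(\pi,\delta)\,dx-\cB .\label{eq:positive}
\end{gather}
We suppress the dependence of $y'$ on $t$ and let $t\downarrow t_*$.

\subsection{Distant solutions}

We claim that $y'\to y$. If $t_*=0$, this follows from Eq.~\eqref{eq:crit}.
If $t_*>0$, Lemma~\ref{lem:kink} shows that $\Delta$ is $C^1$ near its
minimum point $t_*$. By Eq.~\eqref{eq:gain}, the affine function
$t'\mapsto t'\int\cE\,dx-\cB$ lies below $\Delta$ and touches it at $t$.
Hence $\int\cE\,dx=\Delta'(t)\to0$. Since $\cB\ge0$,
Eq.~\eqref{eq:positive} gives $\cB\to0$.

Apply Eq.~\eqref{eq:coco} to subsegments of the segment from $y$ to $y'$. It
gives
\[
\int_0^1\|p^1-p^s\|^2ds\le2\cB,\qquad\|p^s-p^0\|\le2s\|b\| .
\]
Since $\|b\|$ is bounded, these imply $\|\delta\|\to0$. Then
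Eq.~\eqref{eq:crit} proves the claim.

\subsection{Nearby solutions}

We shall choose $\kappa,e,e'$ in Lemma~\ref{lem:response} so that, for $t$
close to $t_*$,
\begin{equation}\label{eq:pointwise}
W(x)\ge t\,\cE(\pi(x),\delta(x))+\kappa\,b(x)\cdot\delta(x)
\qquad\text{for all }x .
\end{equation}
Integration then gives $\cB\ge t\int\cE\,dx$, contradicting
Eq.~\eqref{eq:positive}.

Since $t_*<1$, we can fix a large $\kappa$ and a small $\alpha>0$ with
\begin{equation}\label{eq:kappa}
t\,(\kappa+\tfrac12)(1+\alpha)\le\kappa(1-\alpha)
\end{equation}
for $t$ near $t_*$. Convergence of $y'$ to $y$ need not be uniform. We
therefore fix a small $\epsilon>0$ and distinguish two kinds of points.

\emph{Points with $|\delta(x)|\le\epsilon$.} Write $L=L(y(x))$ and
$\Xi=\Xi(y(x))$, and take $e=\kappa L^{-1}\delta$ and $e'=0$. By
Eq.~\eqref{eq:crit}, $|b(x)|\le C\epsilon$. For small $\epsilon$ and $t$
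near $t_*$, uniform continuity gives $L^s(x)\le(1+\alpha)L$ for all $s$ and
all such $x$. Thus
\[
W\ge\kappa(1-\alpha)\,\delta\cdot L^{-1}\delta .
\]
On the other hand, Taylor's formula, Eq.~\eqref{eq:crit}, and
Lemma~\ref{lem:AT} give, for small $\epsilon$,
\[
t\cE+\kappa\,b\cdot\delta
\le t(\kappa+\tfrac12)\bigl(\delta\cdot\Xi\delta+C|\delta|^3\bigr)
\le t(\kappa+\tfrac12)(1+\alpha)\,\delta\cdot L^{-1}\delta .
\]
Equation \eqref{eq:pointwise} follows from Eq.~\eqref{eq:kappa}.

\emph{Points with $|\delta(x)|>\epsilon$.} Take $e=\kappa b$ and $e'=b$.
Suppose that Eq.~\eqref{eq:pointwise} fails at such points $x'$ along a
sequence $t\downarrow t_*$. Pass to a subsequence with $x'\to x\in[0,1]$,
$y(x')\to z_0$, and $y'(x')\to z_1$. The paths $y'$ are monotone and
converge to $y$ at its continuity points in $(0,1)$. Hence $z_1\in G_x$.
Moreover $z_0$ is an end of $G_x$ if $x>0$, and $z_0=y(0)$ if $x=0$. The
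limit $\gamma=\Gamma(z_1)-\Gamma(z_0)$ of $\delta(x')$ has
$|\gamma|\ge\epsilon$, so $a=z_1-z_0\ne0$.

Suppose $x=0$. Then $\bar a=-a\ge0$. Use the limit of Eq.~\eqref{eq:crit},
then Eq.~\eqref{eq:mono}, and then Lemma~\ref{lem:basic}(c) in $G_0$:
\[
\bar a=t_*[\nabla\xi(\Gamma(z_0))-\nabla\xi(\Gamma(z_1))]
\le t_*\Xi(z_0)[\Gamma(z_0)-\Gamma(z_1)]
\le t_*\Xi(z_0)L(z_0)\bar a .
\]
Pair this with $L(z_0)\bar a\ge0$ and use Eq.~\eqref{eq:AT}. We get
$\bar a\cdot L\bar a\le t_*\,\bar a\cdot L\bar a$, which is impossible.

So $x>0$. By Eq.~\eqref{eq:local}, the left-hand side of
Eq.~\eqref{eq:pointwise} minus the right-hand side converges to
$\ell-t_*\cE(\Gamma(z_0),\gamma)$. Lemma~\ref{lem:all} and
Eq.~\eqref{eq:Sdiff} give $\cE(\Gamma(z_0),\gamma)\le\ell$. The limit is
therefore at least $(1-t_*)\ell>0$, again a contradiction.

This establishes Eq.~\eqref{eq:pointwise}. Hence $t_*=1$ and
$\cK(y)=f_\nu$. Theorem~\ref{thm:main} is proved. \qed

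\section{Equilibrium and the hierarchical construction}\label{sec:equil}

\subsection{Selection of the equilibrium solution}

We prove Theorem~\ref{thm:select}. First, for bounded $t$ and $q$,
\begin{equation}\label{eq:W1}
|f_\nu(t,q)-f_{\nu'}(t,q)|\le C\,W_1(\nu,\nu').
\end{equation}
To see this, match two configurations with the given empirical distributions
optimally. Write both partition functions as averages over permutations of
the sites. The two covariances differ by at most $CNW_1$, and Gaussian
interpolation applies. Next,
\begin{equation}\label{eq:minG}
f:=\lim_{N\to\infty}F_N=\min_\nu\cG(\nu),\qquad
\cG(\nu)=D(\nu|\mu)+U(\nu)+f_\nu .
\end{equation}
For $U=0$ this is in Ref.~\cite{BCHIM}, and the general case is obtained in
the same way. If $\mu$ has finite support, there are polynomially many
empirical distributions, and Gaussian concentration and Stirling's formula
give Eq.~\eqref{eq:minG}. In general, project the spins on a fine finite
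net. This changes $F_N$ by a uniformly small amount. It changes the minimum
little as well, by Eq.~\eqref{eq:W1} and the contraction principle for
relative entropy.

By Theorem~\ref{thm:main}, a solution with spin law $\nu$ is homogeneous
exactly when $\cF=\cG(\nu)$. Every homogeneous solution thus has
$\cF\ge f$. It remains to find a solution with $\cF=\cG(\nu)=f$.

Let $q_\epsilon(x)=\epsilon(1+x)I$. For every Lipschitz $w:[0,1]\to\sS$,
the functions $q_\epsilon\pm sw$ are paths for small $s$. By
Lemma~\ref{lem:kink}, $\langle w,p\rangle$ is the same for all maximizers of
$\cH_{1,q_\epsilon}$. The maximizer is therefore unique for each $\nu$, as
in Ref.~\cite{ChenIssa}. Define $\cG_\epsilon$ by putting
$f_\nu(1,q_\epsilon)$ in place of $f_\nu$ in $\cG$, and let $\nu$ minimize
it. The function $U(\nu)+f_\nu(1,q_\epsilon)$ is Lipschitz in total
variation. Hence $\ln(d\nu/d\mu)$ is essentially bounded. Otherwise, moving
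a little mass from high to low density would lower $\cG_\epsilon$.

Let $\nu_s=(1+sv)\nu$, where $v$ is bounded and has mean zero. Let $p_s$ be
the maximizer for $\nu_s$, and put $y_s=q_\epsilon+\nabla\xi(p_s)$ and
$P_s=P[y_s,\nu_s]$. By Lemma~\ref{lem:max}, $p_s$ is the gradient of
$\varphi_{\nu_s}$ at $y_s$. Compactness, continuity, and uniqueness give
$y_s\to y_0$ as $s\to0$. Let $\tilde p_s$ be the gradient of $\varphi_\nu$
at $y_s$. Using it as a trial path for $\nu$ in Eq.~\eqref{eq:hopf} gives
\[
f_{\nu_s}(1,q_\epsilon)-f_\nu(1,q_\epsilon)\le
\varphi_{\nu_s}(y_s)-\varphi_\nu(y_s)-\int_0^1\cE(p_s,\tilde p_s-p_s)\,dx .
\]
The function $k_s=\ln(dP_s/dP[y_s,\nu])$ is uniformly bounded. By the second
inequality in Eq.~\eqref{eq:tilt},
$\Var_\nu k_s\le Cs\int k_sv\,d\nu$, so $\Var_\nu k_s=O(s^2)$. By the first,
the last integral above is $O(s^2)$. Using $P_s$ as a trial measure for
$\varphi_\nu(y_s)$ in Eq.~\eqref{eq:phi} gives
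\[
D(\nu_s|\mu)+\varphi_{\nu_s}(y_s)-D(\nu|\mu)-\varphi_\nu(y_s)
\le\int\ln\frac{dP_s}{d\mu}\,d(\nu_s-\nu).
\]
Combining these bounds with Lemma~\ref{lem:mult}, we find
\[
0\le\cG_\epsilon(\nu_s)-\cG_\epsilon(\nu)\le
s\int\Bigl(\ln\frac{dP_0}{d\mu}+U'_\nu\Bigr)v\,d\nu+o(s)
\]
for both signs of $s$. Hence $P_0$ is proportional to $e^{-U'_\nu}\mu$.

We have obtained a solution of the mean-field equations with the extra term
$q_\epsilon$ in Eq.~\eqref{eq:sc}. Its value \eqref{eq:calF} is
$\min\cG_\epsilon$. Now let $\epsilon\to0$ along a subsequence on which the
paths and the spin laws converge. By Lemma~\ref{lem:basic}(a) the limit is a
solution. Since $|\cG_\epsilon-\cG|\le C\epsilon$, it has $\cF=f$. Lower
semicontinuity gives $\cG(\nu)\le f$ for its spin law, and hence equality.
Theorem~\ref{thm:select} is proved. \qed

For convex models there is no need to compare homogeneous solutions.

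\begin{corollary}
(a) If $\xi$ is convex on $\sS_+$ and $U_0$ is convex, then every
homogeneous solution has $\cF=\lim F_N$.

(b) If $\nabla^2\xi$ is positive definite at every point of $\sS_+$, then
every $L^1$-local maximizer on $\cQ$ of the Parisi functional
$\mathcal{P}(p)=\psi(\nabla\xi(p),\mu)-\int_0^1\theta(p)\,dx$ is a global
maximizer.
\end{corollary}

\begin{proof}
For $\xi$ convex on $\sS_+$ and $U=0$, one has $\lim F_N\ge\mathcal{P}(p)$
for all $p\in\cQ$ and any a priori measure~\cite[Theorem 1.1]{CM}.

(a) Bound $U$ from below by its tangent at the spin law $\nu$, and apply
this inequality with the measure $e^{-U'_\nu}\mu$. It gives $f\ge\cF$.
Theorem~\ref{thm:select} gives the reverse inequality.

(b) Take $U=0$ and $P=\mu$. Let $p$ be a local maximizer, $y=\nabla\xi(p)$,
and $\bar p(x)=\Gamma(y(x))$. The derivative of $\mathcal{P}$ toward
$\bar p$ is $\langle\bar p-p,\nabla^2\xi(p)(\bar p-p)\rangle$. Thus
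$\bar p=p$, and $(y,\mu)$ is a solution. Let $z_1\in G_x$ be
self-consistent, and set $p$ equal to $\Gamma(z_1)$ on the interval of
Lemma~\ref{lem:insert}. By Eqs.~\eqref{eq:curv} and~\eqref{eq:dGamma},
$\mathcal{P}$ changes by
$\epsilon[\Sigma_x(z_1)-\Sigma_x(z_0)]+o(\epsilon)$. The solution is
therefore homogeneous, and (a) applies.
\end{proof}

\subsection{Convergence of successive replications}

Fix a nondegenerate $\nu$. Let $R$ and $M$ bound $|\nabla\xi|$ and the
operator norm of $\nabla^2\xi$ on the unit ball of $\sS$. We use two
operations on step paths with values at most $RI$.

An \emph{insertion} replaces $y$ on an interval $[x',x'')$ by a constant $z$
with $y(x'-)\le z\le y(x'')$, where $y(1)$ means $RI$. It adds at most one
value to the path. A \emph{relaxation} replaces $y$ by any limit point of
the damped iteration
\begin{equation}\label{eq:damped}
y\mapsto(1-s)\,y+s\,\nabla\xi(p[y]),\qquad s=\frac1{M+3}.
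\end{equation}
It adds no break point.

\begin{theorem}\label{thm:construct}
Let $y^{(0)}$ be a relaxation of a constant path. Obtain $y^{(k+1)}$ from
$y^{(k)}$ by an insertion that achieves at least half of the best possible
gain in $\cK$, followed by a relaxation. Then $y^{(k)}$ is self-consistent
and takes at most $k+1$ values. Every limit point of the sequence is
homogeneous, and $\cK(y^{(k)})$ increases to $f_\nu$.
\end{theorem}

\begin{proof}
Consider one step $y\mapsto y'$ of Eq.~\eqref{eq:damped}. Put $p=p[y]$,
$\zeta=\nabla\xi(p)-y$, and $\delta=p[y']-p$. Convexity gives
$\varphi^*(p+\delta)-\varphi^*(p)\le\langle y',\delta\rangle$, and
Eq.~\eqref{eq:coco} gives $\|\delta\|^2\le2s\langle\zeta,\delta\rangle$.
Therefore
\[
\cK(y')-\cK(y)\ge(1-s)\langle\zeta,\delta\rangle-\tfrac12M\|\delta\|^2
\ge\|\delta\|^2 .
\]
Since $\cK\le f_\nu$, we have $\delta\to0$ along the iteration. The next
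residual has norm at most $(1-s)\|\zeta\|+M\|\delta\|$, so $\zeta\to0$ too.
A relaxation thus produces a self-consistent path and does not lower $\cK$.

It follows that $\cK(y^{(k)})$ is nondecreasing and that the best gain from
an insertion into $y^{(k)}$ tends to zero. Let $y$ be the limit of a
subsequence. It is self-consistent by continuity. If it were not
homogeneous, Lemma~\ref{lem:insert} would give an insertion of a
self-consistent level $z\le RI$ with a positive gain. Enlarge its interval
slightly, so that $x'$ and $x''$ are continuity points of $y$, or $x''=1$,
and $y(x')\le z\le y(x'')$. The gain stays positive. We can write
\[
z=y(x')+Y^{1/2}\Theta Y^{1/2},\qquad Y=y(x'')-y(x'),\qquad0\le\Theta\le I .
\]
The same formula with $y^{(k)}$ in place of $y$ defines insertions into
$y^{(k)}$. Along the subsequence their gains converge to this positive
number, a contradiction. So $y$ is homogeneous, and $\cK(y)=f_\nu$ by
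Theorem~\ref{thm:main}.
\end{proof}

Each insertion is a search over one matrix and two numbers, however many
levels are already present.

\section{Interpretation of the homogeneity test}\label{sec:interpret}

For a replica-symmetric solution the path is a constant $y=\nabla\xi(q)$,
and only $G_1$ has to be tested. The field $X_y$ is Gaussian with covariance
$2y$. If $\sigma$ is a spin equilibrated in this field, then
\[
X_z=X_y+2(z-y)\sigma+\sqrt{2(z-y)}\,g
\]
is the field felt by a real replica coupled to a noisy copy of $\sigma$.
Theorem~\ref{thm:main} says that replica symmetry is exact at the spin law
of the solution if and only if $\Sigma_1$ is maximal over $z\ge y$ at $z=y$.
This is a finite-dimensional condition. For a self-consistent $z$, the
difference $\Sigma_1(y)-\Sigma_1(z)$ is the derivative of the one-step free
energy with respect to the replication parameter at the value one. In the
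physics literature it is read as the complexity of the corresponding
states~\cite{Monasson}. Homogeneity then says that no family of states has
negative complexity.

At a jump of a hierarchical solution both ends are self-consistent, so
homogeneity forces them to have the same value of $\Sigma_x$. This is
stationarity with respect to the replication parameter, the condition of
minimal inhomogeneity in Ref.~\cite{JZ}. A solution without jumps has to be
tested only above its last level.

For the model of Ref.~\cite{JZ}, Eq.~\eqref{eq:AT} reads
$\beta^2J^2\,\E\tr(b\chi b\chi)\le\tr b^2$ for all symmetric $b$. It is
implied by the condition $\beta^2J^2\,\E\chi^2\le I$ proposed there. Such
infinitesimal conditions do not see discontinuous transitions like that of
the Potts glass~\cite{GKS}. The homogeneity test sees them because the
inserted level has small weight but may lie far from the existing ones.

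Both parts of the rule in Theorem~\ref{thm:select} are needed. The lowest
solution may be inhomogeneous, as the paramagnetic solution of the
zero-field SK model at low temperature is. A homogeneous solution may lie
above equilibrium, as the paramagnetic solution of a low-temperature
Curie-Weiss model ($\xi=0$) does. In that case its free energy is still the
exact free energy of a constrained phase.

\section{Conclusions}\label{sec:concl}

We have shown that stability against one more replication characterizes the
exact solutions of $n$-component mean-field spin glasses, at their own spin
distribution. The result holds for bounded nondegenerate spins, at any
temperature, and without convexity of the interaction. Apart from the Hopf
formula, it rests on the bound \eqref{eq:sandwich} on the response of the
overlaps and on the upward propagation of replicon instabilities. Two
homogeneous solutions can have different free energies only if their
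single-spin distributions differ, and the lowest one gives the equilibrium
free energy. At a fixed spin distribution, greedy successive replications
converge to the exact value. Our statements concern free energies. We make
no claim about the overlap distribution of the finite system or about the
rate of convergence of the construction.

\begin{thebibliography}{99}
\bibitem{SK} D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett.
\textbf{35}, 1792 (1975).
\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, J. Phys. A
\textbf{11}, 983 (1978).
\bibitem{Parisi} G. Parisi, J. Phys. A \textbf{13}, L115 (1980).
\bibitem{Janis} V. Jani\v{s}, \emph{Stability of solutions of the
Sherrington-Kirkpatrick model with respect to replications of the phase
space}, arXiv:cond-mat/0312527.
\bibitem{JZ} V. Jani\v{s} and L. Zdeborov\'a, \emph{Thermodynamic origin of
order parameters in mean-field models of spin glasses},
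arXiv:cond-mat/0504132.
\bibitem{Guerra} F. Guerra, Commun. Math. Phys. \textbf{233}, 1 (2003).
\bibitem{Tal06} M. Talagrand, Ann. Math. \textbf{163}, 221 (2006).
\bibitem{AC} A. Auffinger and W.-K. Chen, Commun. Math. Phys. \textbf{335},
1429 (2015).
\bibitem{JT} A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields
\textbf{167}, 615 (2017).
\bibitem{WKChen} W.-K. Chen, Ann. Probab. \textbf{45}, 3929 (2017).
\bibitem{TalBook} M. Talagrand, \emph{Mean Field Models for Spin Glasses},
Vol.~II (Springer, Berlin, 2011).
\bibitem{CIM} H.-B. Chen, V. Issa, and J.-C. Mourrat, \emph{The convex
structure of the Parisi formula for multi-species spin glasses},
arXiv:2508.06397.
\bibitem{BCHIM} J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C.
Mourrat, \emph{Free energy of non-convex vector spin glasses},
arXiv:2610.18744, version of December 24, 2026.
\bibitem{PanVec} D. Panchenko, Ann. Probab. \textbf{46}, 865 (2018).
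\bibitem{HBChen} H.-B. Chen, \emph{Parisi PDE and convexity for vector
spins}, arXiv:2311.10446.
\bibitem{CM} H.-B. Chen and J.-C. Mourrat, \emph{On the free energy of
vector spin glasses with non-convex interactions}, arXiv:2311.08980.
\bibitem{Ho} F.-H. Ho, \emph{Convergence of the free energy of vector spin
glasses with non-convex interactions}, arXiv:2609.39307.
\bibitem{PanDiff} D. Panchenko, Electron. Commun. Probab. \textbf{13}, 241
(2008).
\bibitem{ChenIssa} H.-B. Chen and V. Issa, \emph{Uniqueness of Parisi
measures for enriched convex vector spin glass}, arXiv:2504.15818.
\bibitem{PanBook} D. Panchenko, \emph{The Sherrington-Kirkpatrick Model}
(Springer, New York, 2013).
\bibitem{BP} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the
Mathematical Sciences} (SIAM, Philadelphia, 1994).
\bibitem{Monasson} R. Monasson, Phys. Rev. Lett. \textbf{75}, 2847 (1995).
\bibitem{GKS} D. J. Gross, I. Kanter, and H. Sompolinsky, Phys. Rev. Lett.
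\textbf{55}, 304 (1985).
\end{thebibliography}

\end{document}
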